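\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cost}[1]{[\![#1]\!]}

\title{Instantons without small noise: extreme-event asymptotics and
importance sampling for the two-dimensional Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
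\maketitle

\begin{abstract}
Instanton methods estimate the probability $P(z)$ that an observable exceeds a
threshold $z$ from the least action $I(z)$ needed to reach it. They are
justified when the noise tends to zero, but are often used when the noise is
fixed and $z$ is large. We prove that they are valid in the latter regime for
the two-dimensional Navier--Stokes equations, at any viscosity, for a range of
power-law random forcings. For every Lipschitz observable of the trajectory
that controls can make arbitrarily large,
$\log P(z)=-I(z)+O(I(z)^{1-c})$ outside a set of thresholds of finite measure.
For linear final-time observables, such as the velocity at a point, this holds
for all large $z$. A mixture of instanton shifts gives an unbiased estimator
whose mean relative error vanishes with $\exp(I(z)^{1-c})$ samples. We assume
no uniqueness, nondegeneracy, or dominating point property of the instanton.
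The same results hold for elliptic stochastic differential equations with an
energy bound and subcubic drift. Three examples show that instanton shifts may
need $\exp(c\sqrt{I(z)})$ samples, and that the instanton gives the wrong tail
if the drift is cubic or the noise is only hypoelliptic.
\end{abstract}

\section{Introduction}

The instanton of a rare event is the cheapest realization of the forcing that
produces it. If its action is $I$, one expects the event to have probability
about $e^{-I}$, and one expects samples drawn around the instanton to estimate
this probability efficiently. Both expectations are supported by theory when
the noise is multiplied by $\sqrt\varepsilon$ and $\varepsilon\downarrow0$
with the event fixed~\cite{FW}. Li, Reimann, Schorlepp, and
Stadler~\cite{LRSS} recently determined the sample sizes in that limit, in
finite dimensions. Shifting the mean to the instanton, which they call vanilla
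instanton-based importance sampling (IBIS), takes on the order of
$\varepsilon^{-1/2}$ samples. Their curvature-corrected proposal takes a
bounded number.

Many applications have no parameter $\varepsilon$. The forcing and the
viscosity are given, and the event is rare because its threshold $z$ is high.
Instantons entered turbulence theory in this \emph{extreme-event
limit}~\cite{FKLM,BFKL}, which~\cite{LRSS} mentions as an alternative but does
not analyze. For linear problems the two limits are related by scaling. For
nonlinear ones they are not, since raising $z$ also raises the rate at which
the flow amplifies perturbations. Small-noise theory then does not show that a
noisy trajectory can follow the instanton. Nor does it exclude that noise finds
a route to the event that no control of comparable cost can take. We settle
both points for the two-dimensional Navier--Stokes equations with power-law
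forcing.

\subsection{Motivating example: a two-dimensional SDE at fixed noise}

Take the stochastic differential equation (SDE) used in~\cite{STGS,LRSS}, with
$\varepsilon=1$:
\begin{equation}\label{eq:sde}
\dd x=(-x-xy)\,\dd t+\dd W^1,\qquad
\dd y=(-4y+x^2)\,\dd t+\tfrac12\dd W^2,\qquad x_0=y_0=0 .
\end{equation}
Dividing the state by $z$ makes the noise small, but multiplies the quadratic
terms by $z$. The event $\{y_1\le -z\}$ has a unique instanton, with
$x\equiv0$, and this instanton is a dominating point. Along it, however, the
$x$-direction is unstable at a rate of order $z$. We show that vanilla IBIS
needs at least $\exp(c\sqrt{I(z)})$ samples to hit this event once, whereas
the small-noise sample size is proportional to the square root of the action.
The two limits therefore differ even in this example. Our positive results
show that $\exp(I(z)^{1-c})$ samples are enough.

\subsection{Main questions and contributions}

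We first ask whether the instanton gives the correct tail at fixed noise.
Theorem~\ref{thm:events} compares probability and action for \emph{all} sets
of trajectories, with constants that do not depend on the set.
Theorem~\ref{thm:tails} deduces $\log P(z)\sim-I(z)$ with a power-saving
error. It covers the velocity at a point, the circulation around a loop, the
energy, the enstrophy, and the maximal speed.

We then ask whether instantons still lead to efficient samplers. We do not know
how many instantons there are, and for a chaotic flow we should not expect to.
Theorem~\ref{thm:ibis} shows that the tail estimate itself limits their
number: all nearly optimal controls lie close to one of at most
$\exp(I^{1-c})$ of them. Mixing the corresponding shifts gives a sampler whose
sample size is $P(z)^{-o(1)}$.

Last, we ask how far such statements extend. Proposition~\ref{prop:examples}
gives damped, energy-conserving polynomial systems for which they are false.
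With a cubic drift, $-\log P/I$ can stay above any given constant. With a
quadratic drift and hypoelliptic noise, the instanton can even predict the
wrong power of $z$.

The positive results come from one estimate, Proposition~\ref{prop:shadow}.
Along a trajectory driven by a control of norm $R$, the noise can be imitated,
or cancelled, by a further control of norm $R^{1-\kappa}$.

\subsection{Related literature}

Instanton calculations for far tails go back to~\cite{FKLM,BFKL}; see~\cite{KF}
for two-dimensional turbulence, \cite{Ebener} for IBIS, and \cite{STGS} for
prefactors. Rigorous instanton-type large deviation principles for the
Navier--Stokes equations, such as~\cite{SS,BC}, let the noise tend to zero. At
fixed noise, exponential moment bounds are known~\cite{KS}, but they do not
identify the tail of a general observable.

The closest earlier results are those of Dematteis, Grafke, and
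Vanden-Eijnden~\cite{DGV} and of Tong, Vanden-Eijnden, and Stadler~\cite{TVS}.
The first proves $\log P(z)\sim-I(z)$ for finitely many random parameters. It
assumes that the event lies in the half-space tangent at the instanton, and
that its mass near the boundary of that half-space under the tilted measure is
not exponentially small. The second replaces the half-space condition by a
bound on a tilted integral. For a nonlinear stochastic PDE, verifying such
hypotheses is the main difficulty. The nonasymptotic results
of~\cite{KK,WKT} concern finite dimensions and require a unique nondegenerate
instanton with controlled boundary derivatives. To our knowledge, the
instanton asymptotics have not previously been proved at fixed noise for the
Navier--Stokes equations.

Our proofs use several known ideas. We represent a conditioned Wiener measure
by its F\"ollmer drift~\cite{Foellmer}, as in the variational approach to
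large deviations~\cite{BD}. Stochastic control has been used to obtain
two-sided density bounds for Lipschitz drifts, with nonmatching constants in
the exponent~\cite{DM}. Feedback on determining modes comes
from~\cite{FP,AOT}; it is combined with Girsanov's theorem in the ergodic
theory of stochastic PDEs, see~\cite{GMR}. We use the commutator estimate
of~\cite{DL}. Mixtures of shifts go back to~\cite{SB}, and, like~\cite{LRSS},
we measure sample size as in~\cite{CD}. Our count of instantons borrows the
disjoint decoding sets of channel coding.

\subsection{Organization}

Section~\ref{sec:setup} introduces the models and the sampler.
Section~\ref{sec:tails} states the tail asymptotics, and Section~\ref{sec:kl}
the sample size bound. Section~\ref{sec:examples} contains the examples, and
Section~\ref{sec:discussion} lists what remains open. Proofs are in
Appendices~\ref{app:shadow}--\ref{app:examples}.

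\section{Problem formulation and the IBIS mixture}\label{sec:setup}

\subsection{Extreme-event problem}

We consider equations with additive noise on a fixed time interval $[0,T]$,
\begin{equation}\label{eq:general}
\dd X=b(X)\,\dd t+\sigma\,\dd W ,
\end{equation}
with a fixed deterministic initial condition. Here $W$ is a cylindrical Wiener
process on a Hilbert space $U$, and $\pi$ denotes its law. The state lies in a
Banach space $E$, and $\cX=C([0,T];E)$ has the supremum norm.

A \emph{control} is an element $h$ of $L^2(0,T;U)$, with norm $\|h\|$ and
Wiener integral $\langle h,W\rangle$. We write $\Phi(h)$ for the solution
of~\eqref{eq:general} with $\dd W$ replaced by $h\,\dd t$. If $B$ is a
cylindrical Wiener process and $v$ is a progressively measurable control with
bounded norm, $X[B,v]$ is the solution driven by $B+\int_0^\cdot v\,\dd t$.

\begin{assumption}[Navier--Stokes equations]\label{ass:ns}
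Equation~\eqref{eq:general} is the vorticity equation
\[
\dd\omega+u_\omega\cdot\nabla\omega\,\dd t
=\nu\Delta\omega\,\dd t+\sum_{k\in\mathbb Z^2\setminus\{0\}}\sigma_ke_k\,\dd W^k,
\qquad u_\omega:=\nabla^\perp\Delta^{-1}\omega ,
\]
on $\TT^2=(\R/2\pi\mathbb Z)^2$, with $\nu>0$ and smooth, mean-zero initial
data. Here $(e_k)$ is the real Fourier basis of the space $U$ of mean-zero
$L^2$ functions, and for some $c_\sigma,C_\sigma>0$,
\[
c_\sigma|k|^{-\alpha}\le\sigma_k\le C_\sigma|k|^{-\alpha},\qquad 1<\alpha<2 .
\]
The space $E$ is the completion of the mean-zero trigonometric polynomials in
the norm $\|\omega\|_E=\|\omega\|_{L^2}+\|u_\omega\|_{L^\infty}$.
\end{assumption}

The condition $\alpha>1$ means that enstrophy is injected at a finite rate.
Forcing in a window of power laws is also the setting of~\cite{FM}. The
viscosity and the constants $c_\sigma,C_\sigma$ are arbitrary. In particular,
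strong forcing of finitely many modes with an arbitrarily weak power-law
background is allowed. By the standard theory~\cite[Ch.~2]{KS}, applied after
subtracting the stochastic convolution, $X$ and $\Phi(h)$ have paths in
$C([0,T];H^1)\subset\cX$. They are pathwise unique in
$C([0,T];L^2)\cap L^2(0,T;H^1)$.

\begin{assumption}[subcubic SDEs]\label{ass:sde}
We have $U=E=\R^d$, the matrix $\sigma$ is invertible, and $b$ is $C^1$ with
$\langle b(x),x\rangle\le C(1+|x|^2)$ and $|Db(x)|\le C(1+|x|)^\gamma$ for some
$\gamma<2$.
\end{assumption}

This covers~\eqref{eq:sde}. When every variable is forced, it also covers the
Lorenz systems and the Galerkin truncations of the three-dimensional
Navier--Stokes equations.

An \emph{observable} is a Lipschitz map $F:\cX\to\R$ such that $F\circ\Phi$ is
unbounded above. We rescale $F$ so that its Lipschitz constant is at most one,
and set
\[
P(z)=\pi\big(F(X)\ge z\big),\qquad
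I(z)=\inf\big\{\tfrac12\|h\|^2:F(\Phi(h))\ge z\big\}<\infty .
\]
A control can steer the state to any trigonometric polynomial (in the SDE case,
to any point) along a straight line. Hence $F(X)=L(X_T)$ is an observable for
every nonzero $L\in E^*$. So are the maximal speed over space and time, and
the square roots of the final energy and enstrophy.

\subsection{The IBIS mixture}

Given controls $h_1,\dots,h_N$, choose $i$ uniformly and add
$\int_0^\cdot h_i\,\dd t$ to a sample of $W$. The resulting law $\mu$ satisfies
\begin{equation}\label{eq:mixture}
\frac{\dd\mu}{\dd\pi}=\frac1N\sum_{i=1}^Ne^{\ell_i},\qquad
\ell_i(W):=\langle h_i,W\rangle-\tfrac12\|h_i\|^2 .
\end{equation}
Let $\widehat P_M$ be the average of
$\mathbf 1_{\{F(X)\ge z\}}\,\dd\pi/\dd\mu$ over $M$ independent samples from
$\mu$. This estimator is unbiased for $P(z)$. It is vanilla IBIS if $N=1$ and
$h_1$ is an instanton.

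\section{Tail asymptotics at fixed noise}\label{sec:tails}

In this section and the next, Assumption~\ref{ass:ns} or
Assumption~\ref{ass:sde} is in force.

\subsection{Exchanging noise for control}

\begin{proposition}[Shadowing]\label{prop:shadow}
There are $\kappa\in(0,\frac14]$ and $R_0$ with the following property. Let
$R\ge R_0$, let $B$ be a cylindrical Wiener process on a filtered probability
space, and let $v$ be a progressively measurable control with $\|v\|\le R$
almost surely. Then there are progressively measurable controls $w,w'$ with
$\|w\|,\|w'\|\le R^{1-\kappa}$ such that
\begin{align}
\PP\big(\|X[B,v]-\Phi(v+w)\|_\cX>R^{-\kappa}\big)&\le R^{-\kappa},\label{eq:imitate}\\
\PP\big(\|X[B,v+w']-\Phi(v)\|_\cX>R^{-\kappa}\big)&\le R^{-\kappa}.\label{eq:cancel}
\end{align}
Under Assumption~\ref{ass:ns}, one can take
$\kappa=\min\{\frac1{70},\frac{2-\alpha}{20}\}$.
\end{proposition}

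We fix this $\kappa$ from now on. For SDEs, the mechanism is simple. The state
has size $O(R)$, so perturbations grow at rate $O(R^\gamma)$. Suppressing the
noise at that rate costs an action of order $R^\gamma$, which is small compared
with $R^2$.

For the Navier--Stokes equations, the same count is exactly critical. A strain
of order $R$ overcomes viscosity for $|k|$ up to $R^{1/2}$. There are about $R$
such modes and each costs about $R$, for a total of $R^2$. We gain a power of
$R$ by \emph{not} cancelling the noise near $|k|=R^{1/2}$. Instead, we let the
flow carry it as a passive scalar. Such a scalar stays spread out in space,
while the enstrophy balance confines large vorticity gradients to a small part
of space-time. Their interaction is therefore cheap to cancel.

\subsection{General events}

For a Borel set $A\subset\cX$, let $A_\delta$ be its closed
$\delta$-neighborhood, and define $\rho(A),r(A)\in[0,\infty]$ by
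\[
\pi(X\in A)=e^{-\rho(A)^2/2},\qquad r(A)=\inf\{\|h\|:\Phi(h)\in A\}.
\]
The instanton approximation is the statement $\rho\approx r$.

\begin{theorem}[Probability and action]\label{thm:events}
For all sufficiently large $R$ and every Borel set $A\subset\cX$, the following
hold with $\delta=R^{-\kappa}$.
\begin{enumerate}[label=(\roman*)]
\item If $\rho(A)\le R/2$, then $r(A_\delta)\le\rho(A)+2R^{1-\kappa}$.
\item If $r(A)\le R/2$, then $\rho(A_\delta)\le r(A)+2R^{1-\kappa}$.
\end{enumerate}
\end{theorem}

The trajectories involved can have size $R$, yet the tolerance $\delta$ tends
to zero. This is what lets us remove the neighborhoods in the next result.

\subsection{Tails of observables}

\begin{theorem}[Instanton asymptotics]\label{thm:tails}
For every observable $F$, we have $I(z)\to\infty$ as $z\to\infty$, and there is
a set $\cE\subset[0,\infty)$ of finite Lebesgue measure such that
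\[
\big|\log P(z)+I(z)\big|\le C\,I(z)^{1-\kappa/4}
\qquad\text{for all } z\in[0,\infty)\setminus\cE .
\]
The constant $C$ does not depend on $F$. If $F(X)=L(X_T)$ with
$0\ne L\in E^*$, then $\cE$ is bounded.
\end{theorem}

\begin{remark}
General observables do have exceptional thresholds. Let $X$ be a scalar
Brownian motion and $F=f(X_T)$, where $f$ consists of tents of slope one and
height $j$ centered at $4^j$. Then $-\log P(j)/I(j)\to16$, because the tip of
a tent is reached by a control but has probability zero.
\end{remark}

\section{Kullback--Leibler divergence and sample size}\label{sec:kl}

Fix an observable $F$ and write $r=\sqrt{2I(z)}$. Let
$\pi_z=\pi(\,\cdot\mid F(X)\ge z)$ be the zero-variance proposal. We call the
elements of
\[
\cN_z=\big\{h:\ F(\Phi(h))\ge z-r^{-\kappa},\ \ \|h\|\le r+3r^{1-\kappa/2}\big\}
\]
\emph{near-instantons}. A set of controls is \emph{separated} if any two of its
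elements are at distance at least $r^{1-\kappa/5}$.

\begin{theorem}[IBIS at fixed noise]\label{thm:ibis}
The set $\cE$ of Theorem~\ref{thm:tails} can be chosen so that the following
hold for all $z\in[0,\infty)\setminus\cE$.
\begin{enumerate}[label=(\roman*)]
\item With $\pi_z$-probability at least $1-2r^{-\kappa}$, the trajectory $X$ is
within distance $r^{-\kappa}$ of $\Phi(h)$ for some near-instanton $h$.
\item Every separated subset of $\cN_z$ has at most $\exp(8r^{2-\kappa/2})$
elements.
\item Let $\mu$ be the mixture~\eqref{eq:mixture} over any maximal separated
subset of $\cN_z$. Then $\KL(\pi_z\|\mu)\le C\,I(z)^{1-\kappa/8}$, and
\[
\frac{\E\,|\widehat P_M-P(z)|}{P(z)}\le C\,I(z)^{-\kappa/2}
\qquad\text{whenever } M\ge\exp\big(I(z)^{1-\kappa/9}\big).
\]
\end{enumerate}
\end{theorem}

Part (i) says that extreme events occur along near-instanton trajectories. By
parts (ii) and (iii) and Theorem~\ref{thm:tails}, both the number of shifts and
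the number of samples are $P(z)^{-o(1)}$. The proposal uses no feedback;
feedback appears only in its analysis. If the diameter of $\cN_z$ is less than
$r^{1-\kappa/5}$, then one shift suffices.

\section{Examples: limits of the instanton approximation}\label{sec:examples}

Each system below has linear damping and an energy-conserving nonlinearity. It
starts at the origin, and $T=1$.

\begin{proposition}\label{prop:examples}
\begin{enumerate}[label=(\roman*)]
\item \emph{(Stretched exponential cost.)} For~\eqref{eq:sde} and $F=-y_1$,
there is $c>0$ such that, for large $z$, a vanilla IBIS sample hits the event
with probability at most $e^{-c\sqrt{I(z)}}$, and
\[
\log P(z)\le-I(z)-c\sqrt{I(z)} .
\]
Theorem~\ref{thm:ibis}(iii) applies to vanilla IBIS in this example.
\item \emph{(Cubic drift.)} Let $\lambda\ge1$, $F=y_1$, and
\[
\dd x=(-x+\lambda xy^2)\,\dd t+\dd W^1,\qquad
\dd y=(-y-\lambda x^2y)\,\dd t+\dd W^2 .
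\]
Then $I(z)=z^2/(1-e^{-2})$, but
$\liminf_{z\to\infty}(-\log P(z))/I(z)\ge\sqrt\lambda/50$.
\item \emph{(Hypoelliptic noise.)} Let $F=y_1$ and
\[
\dd x=(-x-xq)\,\dd t+\dd W^1,\quad
\dd y=(-y-q^2)\,\dd t+\dd W^2,\quad
\dd q=(-q+yq+x^2)\,\dd t .
\]
Then $I(z)=z^2/(1-e^{-2})$, but $-\log P(z)\ge z^{5/2}/9$ for large $z$.
\end{enumerate}
\end{proposition}

By (i), the error in Theorem~\ref{thm:tails} cannot be $o(\sqrt I)$ in general,
and the sample size in Theorem~\ref{thm:ibis} cannot be polynomial in $I$. By
(ii), the condition $\gamma<2$ is sharp. The system in (iii) is quadratic and
satisfies H\"ormander's condition, since
$[\partial_x,[\partial_x,b]]=2\partial_q$. Its instanton keeps the unstable
variable $q$ at zero, but noise in $x$ always pushes $q$ in the same direction.

\section{Discussion and outlook}\label{sec:discussion}

For the Navier--Stokes equations with power-law forcing, instantons determine
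the far tails at fixed noise, describe the trajectories that produce them, and
give samplers of subexponential cost. The examples show that this depends on
the equation and does not follow from rarity alone.

Several questions remain open. We do not treat stationary distributions, or
forcing that is smoother than in Assumption~\ref{ass:ns}. In particular, we do
not cover the Korteweg--de Vries example of~\cite{LRSS}, in which a single
wavenumber is forced. By Proposition~\ref{prop:examples}(iii), a result for
such forcing must use more than energy bounds and H\"ormander's condition. We
have not optimized $\kappa$, and the constants depend on the viscosity.

Theorem~\ref{thm:ibis} controls the mean absolute error and not the variance.
It also does not bound the cost of finding the near-instantons. Finally, we do
not know whether a curvature correction as in~\cite{LRSS}, or feedback in the
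proposal, can restore a polynomial sample size in the extreme-event limit.

\begin{thebibliography}{99}\small

\bibitem{AOT} A.~Azouani, E.~Olson, and E.~S.~Titi, \emph{Continuous data
assimilation using general interpolant observables}, J. Nonlinear Sci., 24
(2014).

\bibitem{BFKL} E.~Balkovsky, G.~Falkovich, I.~Kolokolov, and V.~Lebedev,
\emph{Intermittency of Burgers' turbulence}, Phys. Rev. Lett., 78 (1997).

\bibitem{BD} M.~Bou\'e and P.~Dupuis, \emph{A variational representation for
certain functionals of Brownian motion}, Ann. Probab., 26 (1998).

\bibitem{BC} Z.~Brze\'zniak and S.~Cerrai, \emph{Large deviations principle for
the invariant measures of the 2D stochastic Navier--Stokes equations on a
torus}, J. Funct. Anal., 273 (2017).

\bibitem{CD} S.~Chatterjee and P.~Diaconis, \emph{The sample size required in
importance sampling}, Ann. Appl. Probab., 28 (2018).

\bibitem{DM} F.~Delarue and S.~Menozzi, \emph{Density estimates for a random
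noise propagating through a chain of differential equations}, J. Funct. Anal.,
259 (2010).

\bibitem{DGV} G.~Dematteis, T.~Grafke, and E.~Vanden-Eijnden, \emph{Extreme
event quantification in dynamical systems with random components}, SIAM/ASA J.
Uncertain. Quantif., 7 (2019).

\bibitem{DL} R.~J.~DiPerna and P.-L.~Lions, \emph{Ordinary differential
equations, transport theory and Sobolev spaces}, Invent. Math., 98 (1989).

\bibitem{Ebener} L.~Ebener, G.~Margazoglou, J.~Friedrich, L.~Biferale, and
R.~Grauer, \emph{Instanton based importance sampling for rare events in
stochastic PDEs}, Chaos, 29 (2019).

\bibitem{FKLM} G.~Falkovich, I.~Kolokolov, V.~Lebedev, and A.~Migdal,
\emph{Instantons and intermittency}, Phys. Rev. E, 54 (1996).

\bibitem{FM} F.~Flandoli and B.~Maslowski, \emph{Ergodicity of the 2-D
Navier--Stokes equation under random perturbations}, Comm. Math. Phys., 172
(1995).

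\bibitem{FP} C.~Foias and G.~Prodi, \emph{Sur le comportement global des
solutions non-stationnaires des \'equations de Navier--Stokes en dimension 2},
Rend. Sem. Mat. Univ. Padova, 39 (1967).

\bibitem{Foellmer} H.~F\"ollmer, \emph{Time reversal on Wiener space}, in
Lecture Notes in Math. 1158, Springer, 1986.

\bibitem{FW} M.~I.~Freidlin and A.~D.~Wentzell, \emph{Random Perturbations of
Dynamical Systems}, 3rd ed., Springer, 2012.

\bibitem{GMR} N.~Glatt-Holtz, J.~C.~Mattingly, and G.~Richards, \emph{On unique
ergodicity in nonlinear stochastic partial differential equations}, J. Stat.
Phys., 166 (2017).

\bibitem{KK} A.~Katsevich and A.~Katsevich, \emph{Asymptotic analysis of rare
events in high dimensions}, arXiv:2511.13559, 2025.

\bibitem{KF} K.~K.~Kleineberg and R.~Friedrich, \emph{Gaussian vortex
approximation to the instanton equations of two-dimensional turbulence},
arXiv:1212.3810, 2012.

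\bibitem{Krylov} N.~V.~Krylov, \emph{It\^o's formula for the $L_p$-norm of
stochastic $W^1_p$-valued processes}, Probab. Theory Related Fields, 147
(2010).

\bibitem{KS} S.~Kuksin and A.~Shirikyan, \emph{Mathematics of Two-Dimensional
Turbulence}, Cambridge University Press, 2012.

\bibitem{LRSS} M.~Li, H.~Reimann, T.~Schorlepp, and G.~Stadler, \emph{Beyond
exponential tilting: sharp asymptotics and improved importance sampling for
rare events}, arXiv:2610.27434, 2026.

\bibitem{SB} J.~S.~Sadowsky and J.~A.~Bucklew, \emph{On large deviations theory
and asymptotically efficient Monte Carlo estimation}, IEEE Trans. Inform.
Theory, 36 (1990).

\bibitem{STGS} T.~Schorlepp, S.~Tong, T.~Grafke, and G.~Stadler, \emph{Scalable
methods for computing sharp extreme event probabilities in
infinite-dimensional stochastic systems}, Stat. Comput., 33 (2023).

\bibitem{SS} S.~S.~Sritharan and P.~Sundar, \emph{Large deviations for the
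two-dimensional Navier--Stokes equations with multiplicative noise}, Stochastic
Process. Appl., 116 (2006).

\bibitem{TVS} S.~Tong, E.~Vanden-Eijnden, and G.~Stadler, \emph{Extreme event
probability estimation using PDE-constrained optimization and large deviation
theory, with application to tsunamis}, Commun. Appl. Math. Comput. Sci., 16
(2021).

\bibitem{WKT} Q.~Wang, A.~Katsevich, and S.~Tong, \emph{Geometry-informed
importance sampling for rare events}, arXiv:2610.27442, 2026.

\end{thebibliography}

\appendix

\section{Derivations and proofs for the shadowing estimate}\label{app:shadow}

We work under Assumption~\ref{ass:ns} until Section~\ref{app:sde}. We write
$\|\cdot\|_p$ for the norm of $L^p(\TT^2)$, and $\varphi(D)$ for the Fourier
multiplier with symbol $\varphi(k)$. Set
\[
\beta=\min\Big\{\frac1{14},\frac{2-\alpha}4\Big\}.
\]
Let $p\ge4$ be an even integer. Constants $C$ may depend on $p$ and on the
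model, but not on $R$. The notation $f\lesssim g$ means $f\le CR^{C_0/p}g$ with
an absolute constant $C_0$. It absorbs factors of $\log R$. Only finitely many
values of $C_0$ occur, and we fix $p$ so large that $C_0/p\le\beta/2$ for all
of them.

\subsection{Passive scalars and a priori bounds}

\begin{lemma}[Damped passive scalar]\label{lem:scalar}
Let $u$ be a progressively measurable divergence-free vector field that is
almost surely bounded on $[0,T]\times\TT^2$. Let $\Lambda\ge1$ and
$\sum_kc_k^2\le J$. The solution of
\[
\dd y+u\cdot\nabla y\,\dd t=(\nu\Delta-\Lambda)y\,\dd t+\sum_kc_ke_k\,\dd B^k,
\qquad y(0)=0,
\]
satisfies, for all $s>0$ and with $C$ independent of $u$, $\Lambda$, and $J$,
\[
\PP\Big(\sup_{t\le T}\|y\|_p\ge s\sqrt{J/\Lambda}\Big)\le C\Lambda s^{-p},
\qquad \E\int_0^T\|\nabla y\|_2^2\,\dd t\le CJ .
\]
\end{lemma}

\begin{proof}
It\^o's formula for $f=\|y\|_p^p$, see~\cite{Krylov}, gives
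\[
\dd f=\Big[-\nu p(p-1)\!\int\! y^{p-2}|\nabla y|^2-p\Lambda f
+\frac{p(p-1)}2\sum_kc_k^2\!\int\! y^{p-2}e_k^2\Big]\dd t+\dd Y
\]
with a local martingale $Y$. The transport term vanishes because
$\nabla\cdot u=0$. The $e_k$ are uniformly bounded, so by the inequalities of
H\"older and Young the bracket is at most
\[
CJf^{1-2/p}-p\Lambda f\le C\Lambda(J/\Lambda)^{p/2}.
\]
Hence $f(t)+C\Lambda(J/\Lambda)^{p/2}(T-t)$ is a nonnegative supermartingale.
The maximal inequality gives the first claim. The same formula with exponent
$2$ gives the second.
\end{proof}

Call a vorticity path $\omega$ \emph{$R$-bounded} if
\begin{equation}\label{eq:bounded}
\sup_{t\le T}\|\omega\|_p^2+\int_0^T\|\nabla\omega\|_2^2\,\dd t\le C_1R^2 ,
\end{equation}
with $C_1$ as in the next lemma.

\begin{lemma}[A priori bounds]\label{lem:apriori}
There is $C_1$ such that, if $R\ge1$ and $\|v\|\le2R$, then $\Phi(v)$ is
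$R$-bounded, and $X[B,v]$ is $R$-bounded with probability at least $1-CR^{-2}$.
\end{lemma}

\begin{proof}
If $\partial_t\theta+u\cdot\nabla\theta=\nu\Delta\theta+f$ with
$\nabla\cdot u=0$, the $L^p$ and $L^2$ energy estimates bound the left side
of~\eqref{eq:bounded} for $\theta$ by
$C(\|\theta(0)\|_p+\int_0^T\|f\|_p\,\dd t)^2$. Since
$\sum_k\sigma_k^2<\infty$, we have $\|\sigma v\|_\infty\le C\|v\|_2$ at each
time. This proves the claim for $\Phi(v)$.

For $\omega=X[B,v]$, take $y$ from Lemma~\ref{lem:scalar} with $u=u_\omega$,
$\Lambda=1$, and $c_k=\sigma_k$. With probability at least $1-CR^{-2}$, both
$\sup_t\|y\|_p^2$ and $\int\|\nabla y\|_2^2\,\dd t$ are at most $R^2$. Now
apply the deterministic bound to $\theta=\omega-y$, whose source is
$f=\sigma v+y$.
\end{proof}

Since $\|\omega\|_E\le C_q\|\omega\|_q$ for every $q>2$, it follows that
\begin{equation}\label{eq:growth}
\|\Phi(h)\|_\cX\le C(1+\|h\|).
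\end{equation}

\subsection{Cancelling the noise along a given flow}

\begin{lemma}\label{lem:main}
Let $\bar\omega$ be a progressively measurable, mean-zero process with paths in
$C([0,T];H^1)$, let $\bar u=u_{\bar\omega}$, and let $R$ be large. There are
progressively measurable $\zeta$ and $w$, with
$\zeta\in C([0,T];L^2)\cap L^2(0,T;H^1)$ and $\zeta(0)=0$, such that
\begin{equation}\label{eq:zeta}
\dd\zeta+\big(\bar u\cdot\nabla\zeta+u_\zeta\cdot\nabla\bar\omega
+u_\zeta\cdot\nabla\zeta\big)\dd t=\nu\Delta\zeta\,\dd t+\sigma(\dd B+w\,\dd t).
\end{equation}
Moreover, there is an event $\Omega_0$ of probability at least $1-R^{-1/2}$
such that, on $\Omega_1=\Omega_0\cap\{\bar\omega\text{ is $R$-bounded}\}$,
\[
\sup_{t\le T}\|\zeta\|_2\lesssim R^{-\beta},\qquad \|w\|\lesssim R^{1-\beta}.
\]
\end{lemma}

\begin{proof}
We construct $\zeta=Z+\eta$. The field $Z$ absorbs the noise and
solves~\eqref{eq:zeta} up to a residual $G$. The field $\eta$ is the response
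to this residual, and $w$ is a feedback on $\eta$.

\smallskip\noindent\emph{Step 1: the field $Z$.}
Let $n_0$ be the largest power of two not exceeding $R^{1/2-\beta}$, and let
$n_*=R^{1/2-3\beta}\le n_0$. The index $n$ runs over $1,2,4,\dots,n_0/2$. Let
$\Pi_n$ project onto the modes $n\le|k|<2n$, and $\Pi_*$ onto the modes
$|k|\ge n_0$. Set
\[
\Lambda_n=R^{2-2\beta}n^{-2},\qquad\Lambda_*=R^{1-4\beta}.
\]
For each index $j\in\{1,2,4,\dots,n_0/2,*\}$, let $y_j$ solve
\[
\dd y_j+\bar u\cdot\nabla y_j\,\dd t=(\nu\Delta-\Lambda_j)y_j\,\dd t
+\sigma\Pi_j\,\dd B,\qquad y_j(0)=0 .
\]
Apply Lemma~\ref{lem:scalar} with $s=R^{3/p}$, and with $J=Cn^{2-2\alpha}$ or
$J=Cn_0^{2-2\alpha}$, respectively. There are $O(\log R)$ indices and
$1\le\Lambda_j\le R^2$. Thus, on an event $\Omega_0$ of probability at least
$1-R^{-1/2}$,
\[
\sup_t\|y_j\|_p\lesssim a_j\ \text{ for all }j,\qquad
a_n:=n^{2-\alpha}R^{-1+\beta},\qquad a_*:=R^{-\alpha/2+(\alpha+1)\beta}.
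\]

Choose smooth radial functions $\chi$ and $\psi$ on $\R^2$ as follows. The
function $\chi$ equals one on $\{1\le|\xi|\le2\}$ and is supported in
$\{\frac12\le|\xi|\le4\}$. The function $\psi$ equals one on
$\{|\xi|\le\frac12\}$ and is supported in $\{|\xi|\le1\}$. Define
\[
Z_n=\chi(D/n)y_n,\qquad Z_*=(1-\psi(D/n_*))y_*,\qquad Z=\sum_nZ_n+Z_* .
\]
Each multiplier is the identity on the range of the corresponding $\Pi_j$.
Therefore
\begin{equation}\label{eq:Z}
\dd Z+\bar u\cdot\nabla Z\,\dd t=(\nu\Delta Z+G_0)\,\dd t+\sigma\,\dd B,
\end{equation}
where
\[
G_0=\sum_n\Big([\bar u\cdot\nabla,\chi(D/n)]y_n-\Lambda_nZ_n\Big)
-[\bar u\cdot\nabla,\psi(D/n_*)]y_*-\Lambda_*Z_* .
\]
The residual is $G=G_0+u_Z\cdot\nabla\bar\omega+u_Z\cdot\nabla Z$.

\smallskip\noindent\emph{Step 2: the size of the residual.}
All estimates in this step hold on $\Omega_1$. Set $K=R^{1/2+1/p}$. For a
time-dependent field $f$ with Fourier coefficients $f_k$, define
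\[
\cost{f}^2=\int_0^T\sum_k\min\big\{|k|^{2\alpha},K^{2\alpha+2}|k|^{-2}\big\}
|f_k|^2\,\dd t .
\]
The weight is at most $K^{2\alpha}$. We claim that
\begin{equation}\label{eq:residual}
\cost{G}\lesssim R^{1-\beta}.
\end{equation}

We begin with the amplitudes. The choice of $\beta$ gives
\begin{equation}\label{eq:velocities}
K^\alpha\frac{a_n}n\lesssim R^{\alpha/2-1+\beta}\le R^{-\beta},\qquad
K^\alpha\frac{a_*}{n_*}\lesssim R^{-1/2+(\alpha+4)\beta}\le R^{-\beta}.
\end{equation}
Bernstein's inequality yields
$\|u_{Z_n}\|_\infty\le Cn^{-1+2/p}\|y_n\|_p\lesssim a_n/n$. Summing the same
inequality over the dyadic scales above $n_*/2$ yields
$\|u_{Z_*}\|_\infty\lesssim a_*/n_*$. Also, $a_j\le R^{-1/2+3\beta}$ for all
$j$, and the multipliers are uniformly bounded on $L^p$. Hence
\begin{equation}\label{eq:Zsize}
K^\alpha\sup_t\|u_Z\|_\infty\lesssim R^{-\beta},\qquad
\sup_t\|Z\|_p\lesssim R^{-\beta}.
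\end{equation}

\emph{Advection by $u_Z$.} By~\eqref{eq:bounded} and~\eqref{eq:Zsize},
\[
\cost{u_Z\cdot\nabla\bar\omega}\le CK^\alpha R\sup_t\|u_Z\|_\infty
\lesssim R^{1-\beta}.
\]
Since $u_Z\cdot\nabla Z=\nabla\cdot(u_ZZ)$, the second bound on the weight
gives
\[
\cost{u_Z\cdot\nabla Z}\le CK^{\alpha+1}\sup_t\|u_Z\|_\infty\|Z\|_2
\lesssim R^{1/2}.
\]

\emph{Damping terms.} The field $Z_n$ has only modes $|k|\le4n$, so
\[
\cost{\Lambda_nZ_n}\lesssim n^\alpha\Lambda_na_n=R^{1-\beta},\qquad
\cost{\Lambda_*Z_*}\lesssim K^\alpha\Lambda_*a_*\lesssim R^{1-(3-\alpha)\beta}
\le R^{1-\beta}.
\]

\emph{Commutators.} Let $\varphi\in\{\chi,\psi\}$, let $1\le m\le R$, and
suppose $\sup_t\|y\|_p\lesssim a$. Put
$H=[\bar u\cdot\nabla,\varphi(D/m)]y$. Let $g_m=m^2g(m\,\cdot)$ be the
convolution kernel of $\varphi(D/m)$ on $\R^2$. Since $\nabla\cdot\bar u=0$,
\[
H(x)=\int_{\R^2}\nabla g_m(x')\cdot\big(\bar u(x)-\bar u(x-x')\big)\,
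y(x-x')\,\dd x' .
\]
The integral $\int|x'||\nabla g_m|\,\dd x'$ does not depend on $m$, and
$\|\nabla\bar u\|_4\le C\|\bar\omega\|_4$. Thus
\[
\|H\|_2\le C\|\nabla\bar u\|_4\|y\|_4\lesssim Ra .
\]
We use this bound for the modes $|k|\le8m$. Write $f_{>m}$ for the part of $f$
with modes $|k|>m$. Because $\varphi(D/m)$ removes all modes above $4m$,
\[
H_{>8m}=\big(\bar u_{>4m}\cdot\nabla\varphi(D/m)y\big)_{>8m},
\]
and therefore
\[
\|H_{>8m}\|_2\le Cm^{-2}\|\nabla\bar\omega\|_2\cdot m^{1+2/p}\|y\|_p
\lesssim\frac am\|\nabla\bar\omega\|_2 .
\]
Together with~\eqref{eq:bounded}, these bounds give
\[
\cost{H}\lesssim Ram^\alpha+RK^\alpha a/m .
\]
We apply this with $(m,a)=(n,a_n)$ and $(m,a)=(n_*,a_*)$. The second term is
$\lesssim R^{1-\beta}$ by~\eqref{eq:velocities}. The first term equals
\[
Ra_nn^\alpha=n^2R^\beta\le R^{1-\beta}\qquad\text{or}\qquad
Ra_*n_*^\alpha=R^{1-(2\alpha-1)\beta}\le R^{1-\beta}.
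\]
Summing the $O(\log R)$ contributions proves~\eqref{eq:residual}.

\smallskip\noindent\emph{Step 3: feedback.}
Set $\varpi=\bar\omega+Z$. Define $\eta$ and $w$ by $\eta(0)=0$ and
\begin{equation}\label{eq:eta}
\partial_t\eta+u_{\varpi+\eta}\cdot\nabla\eta+u_\eta\cdot\nabla\varpi
=\nu\Delta\eta+\sigma w-G,\qquad
\sigma w=-\nu K^{2\alpha+2}|D|^{-2\alpha}\eta .
\end{equation}
This equation contains no stochastic integral. Almost surely,
$\varpi\in L^\infty(0,T;L^p)$ and $G\in L^2(0,T;H^{-1})$. The usual Galerkin
argument for the two-dimensional vorticity equation therefore gives a unique
solution in $C([0,T];L^2)\cap L^2(0,T;H^1)$, and this solution is adapted.
Adding~\eqref{eq:Z} and~\eqref{eq:eta} shows that $\zeta=Z+\eta$
solves~\eqref{eq:zeta}.

Let $d_k=|k|^2+K^{2\alpha+2}|k|^{-2\alpha}$ and
$\cD=\sum_kd_k|\eta_k|^2$. Testing~\eqref{eq:eta} with $\eta$ gives
\[
\frac12\frac{\dd}{\dd t}\|\eta\|_2^2+\nu\cD
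=\int\varpi\,u_\eta\cdot\nabla\eta-\int G\eta .
\]
Considering $|k|\ge K$ and $|k|\le K$ separately, and using $\alpha>1$, we find
$|k|^{-2+4/p}\le K^{-4+4/p}d_k$. Let $1/q=1/2-1/p$. The embedding
$H^{2/p}\subset L^q$ then gives $\|u_\eta\|_q\le CK^{-2+2/p}\cD^{1/2}$. On
$\Omega_1$ we have $\|\varpi\|_p\le CR$, so for large $R$,
\[
\Big|\int\varpi\,u_\eta\cdot\nabla\eta\Big|\le CRK^{-2+2/p}\cD
=CR^{-1/p+2/p^2}\cD\le\frac\nu4\cD .
\]
Moreover, $|\int G\eta|\le\frac\nu4\cD+\nu^{-1}\sum_k|G_k|^2/d_k$, and
$K^{2\alpha+2}/d_k$ is at most the weight in $\cost{\cdot}$. Integration in
time yields
\[
\sup_t\|\eta\|_2^2+\int_0^T\cD\,\dd t\le CK^{-2\alpha-2}\cost{G}^2 .
\]
Since $K^{\alpha+1}\ge R$, it follows from~\eqref{eq:residual} that
$\sup_t\|\eta\|_2\lesssim R^{-\beta}$. With~\eqref{eq:Zsize}, this bounds
$\zeta$. Finally, the lower bound on $\sigma_k$ gives
\[
\|w\|^2\le C\int_0^T\sum_kK^{4\alpha+4}|k|^{-2\alpha}|\eta_k|^2\,\dd t
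\le CK^{2\alpha+2}\int_0^T\cD\,\dd t\le C\cost{G}^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:shadow} for the Navier--Stokes
equations}

Let $\kappa=\beta/5$. For~\eqref{eq:imitate}, apply Lemma~\ref{lem:main} with
$\bar\omega=X[B,v]$ and with $-B$ in place of $B$. Then $\bar\omega+\zeta$
solves the vorticity equation with control $v+w$ and no noise.
For~\eqref{eq:cancel}, apply the lemma with $\bar\omega=\Phi(v)$ and $B$, and
call the resulting control $w'$. Then $\bar\omega+\zeta$ solves the equation
with noise $B$ and control $v+w'$.

In both cases, switch the new control off when its accumulated norm reaches
$R^{1-\kappa}$. On $\Omega_1$ its norm is at most $CR^{1-\beta/2}$, so for
large $R$ it is not switched off. By pathwise uniqueness, on $\Omega_1$ the
field $\pm\zeta$ is then the difference of the two paths compared
in~\eqref{eq:imitate} or~\eqref{eq:cancel}.

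By Lemma~\ref{lem:apriori}, with probability at least
$1-R^{-1/2}-CR^{-2}\ge1-R^{-\kappa}$, the event $\Omega_1$ occurs and both
paths are $R$-bounded. In that case $\|\zeta\|_2\le CR^{-\beta/2}$ and
$\|\zeta\|_4\le CR$ at all times. Let $\theta=\beta/8$ and
$1/q=(1-\theta)/2+\theta/4$. Since $q>2$, for large $R$ we obtain
\[
\|\zeta\|_E\le C\|\zeta\|_q\le C\|\zeta\|_2^{1-\theta}\|\zeta\|_4^\theta
\le CR^{-\beta/4}\le R^{-\kappa}.
\]
This proves both claims.\qed

\subsection{Proof of Proposition~\ref{prop:shadow} for SDEs}\label{app:sde}

We may assume $\gamma\ge1$. For $X=X[B,v]$ and $g=(1+|X|^2)^{1/2}$, It\^o's
formula gives $\dd g\le C(g+|v|)\,\dd t+\dd Y$, where $Y$ is a martingale with
$\dd\langle Y\rangle\le C\,\dd t$. By the inequalities of Gr\"onwall and Doob,
$\|X[B,v]\|_\cX\le CR$ with probability at least $1-CR^{-2}$. The same
calculation without noise proves~\eqref{eq:growth}.

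Let $\dd Z=-R^\gamma Z\,\dd t+\sigma\,\dd B$ with $Z_0=0$, and let $\theta>0$
be small. The proof of Lemma~\ref{lem:scalar}, applied to $|Z|^p$ with
$p\ge3/\theta$, shows that $\sup_t|Z|\le R^{\theta-\gamma/2}$ with probability
at least $1-C/R$. Define
\[
\sigma w=b(X)-b(X-Z)+R^\gamma Z,\qquad
\sigma w'=b(\Phi(v))-b(\Phi(v)+Z)-R^\gamma Z .
\]
Then $X-Z=\Phi(v+w)$, and $\Phi(v)+Z$ solves the equation with noise $B$ and
control $v+w'$. On the events above,
$\|w\|+\|w'\|\le CR^{\gamma/2+\theta}$. Switching the controls off as before
proves the proposition for any $\kappa<\min\{\frac14,1-\frac\gamma2\}$.\qed

\section{Derivations and proofs for the tail asymptotics}\label{app:tails}

\subsection{Two changes of measure}

\begin{lemma}[F\"ollmer drift]\label{lem:foellmer}
Let $\rho=\rho(A)<\infty$ and $Q=\pi(\,\cdot\mid X\in A)$. There is a
progressively measurable control $v$ such that $B=W-\int_0^\cdot v\,\dd t$ is a
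cylindrical Wiener process under $Q$, and
\[
\E_Q\|v\|^2\le\rho^2,\qquad \E_Q(\|v\|-\rho)^2\le4 .
\]
\end{lemma}

\begin{proof}
If $\rho=0$, take $v=0$. Otherwise let
$S_t=e^{\rho^2/2}\pi(X\in A\mid\mathcal F_t)$ be the density process of $Q$ in
the filtration of $W$. Write $\dd S=\langle m,\dd W\rangle$ by the martingale
representation theorem. Under $Q$, the process $S$ never vanishes, so we may
set $v=m/S$. By Girsanov's theorem, $B$ is a Wiener process under $Q$, and
\[
\log S_t=Y_t+\tfrac12\langle Y\rangle_t,\qquad
Y_t=\int_0^t\langle v,\dd B\rangle .
\]
Since $\log S_t\le\rho^2/2$, localization gives
$\E_Q\|v\|^2=\E_Q\langle Y\rangle_T\le\rho^2$. Hence $\E_QY_T^2\le\rho^2$.
Under $Q$ we have $\log S_T=\rho^2/2$, that is, $\|v\|^2-\rho^2=-2Y_T$. Thus
$\big|\|v\|-\rho\big|\le2|Y_T|/\rho$.
\end{proof}

\begin{lemma}[Lower bound from a drift]\label{lem:girsanov}
Let $f$ be a progressively measurable control with $\|f\|\le s$. If a Borel set
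$\Gamma$ of noise paths contains $B+\int_0^\cdot f\,\dd t$ with probability at
least $3/4$, then $\pi(\Gamma)\ge e^{-(s+2)^2/2}$.
\end{lemma}

\begin{proof}
By Girsanov's theorem,
\[
\pi(\Gamma)=\E\Big[\mathbf 1_\Gamma\Big(B+\int_0^\cdot f\,\dd t\Big)
\exp\Big(-\int_0^T\langle f,\dd B\rangle-\tfrac12\|f\|^2\Big)\Big].
\]
By Chebyshev's inequality, the stochastic integral is at most $2s$ with
probability at least $3/4$. Hence
$\pi(\Gamma)\ge\frac12e^{-2s-s^2/2}\ge e^{-(s+2)^2/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:events}}

For (i), take $Q$, $v$, and $B$ from Lemma~\ref{lem:foellmer}. With
$Q$-probability at least $1-4R^{2\kappa-2}$, we have
$\big|\|v\|-\rho(A)\big|\le R^{1-\kappa}$, and in particular $\|v\|<R$.
Apply~\eqref{eq:imitate} under $Q$ to the control $v$, switched off when its
accumulated norm reaches $R$. On $\{\|v\|<R\}$ the driving path is still $W$.
Thus, with $Q$-probability at least $1-2R^{-\kappa}$,
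\begin{equation}\label{eq:good}
\big|\|v\|-\rho(A)\big|\le R^{1-\kappa},\qquad \|w\|\le R^{1-\kappa},\qquad
\|X-\Phi(v+w)\|_\cX\le R^{-\kappa}.
\end{equation}
Since $X\in A$ almost surely under $Q$, some realization of $v+w$ is a control
of norm at most $\rho(A)+2R^{1-\kappa}$ whose trajectory lies in $A_\delta$.

For (ii), choose $h$ with $\Phi(h)\in A$ and $\|h\|\le r(A)+1$.
By~\eqref{eq:cancel}, $X[B,h+w']\in A_\delta$ with probability at least $3/4$.
Lemma~\ref{lem:girsanov} gives
$\rho(A_\delta)\le r(A)+3+R^{1-\kappa}\le r(A)+2R^{1-\kappa}$.\qed

\subsection{Proof of Theorem~\ref{thm:tails}}

Write $r(z)$ and $\rho(z)$ for the values of $r$ and $\rho$ on $\{F\ge z\}$.
The function $r(z)=\sqrt{2I(z)}$ is finite and nondecreasing, and it tends to
infinity by~\eqref{eq:growth}. Given $z$, abbreviate $r=r(z)$ and
$\delta=r^{-\kappa}$. Call $z$ \emph{regular} if
\begin{equation}\label{eq:regular}
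r\ge R_1\qquad\text{and}\qquad r(z+3\delta)-r(z-3\delta)\le r^{1-\kappa/2}.
\end{equation}
Here $R_1$ is a large constant that depends only on the model. Let $\cE$ be the
set of all $z\ge0$ that are not regular.

\smallskip\noindent\emph{Regular thresholds.}
Let $z$ be regular and take $R=4r$, so that $R^{-\kappa}\le\delta$. Since $F$
is $1$-Lipschitz, Theorem~\ref{thm:events}(ii) for $\{F\ge z+\delta\}$ gives
$\rho(z)\le r(z+\delta)+2R^{1-\kappa}\le R/2$.
Theorem~\ref{thm:events}(i) therefore applies to $\{F\ge z-2\delta\}$, and gives
$r(z-3\delta)\le\rho(z-2\delta)+2R^{1-\kappa}$. By~\eqref{eq:regular},
\begin{equation}\label{eq:sandwich}
r-2r^{1-\kappa/2}\le\rho(z-2\delta)\le\rho(z)\le r+2r^{1-\kappa/2}.
\end{equation}
Squaring gives the stated estimate.

\smallskip\noindent\emph{The set $\cE$ has finite measure.}
The $z\ge0$ with $r(z)<R_1$ form a bounded set. Consider the other $z\in\cE$
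with $2^j\le r(z)<2^{j+1}$. Put $f(z)=\min\{r(z),2^{j+2}\}$ and
$\delta_j=3\cdot2^{-j\kappa}$. Each such $z$ satisfies
\[
f(z+\delta_j)-f(z-\delta_j)\ge2^{j(1-\kappa/2)}.
\]
Since $f$ is nondecreasing with values in $[0,2^{j+2}]$, the left side is
nonnegative and its integral over $\R$ is at most $2\delta_j2^{j+2}$. These $z$
therefore have measure at most $24\cdot2^{-j\kappa/2}$, which is summable in
$j$.

\smallskip\noindent\emph{Linear observables.}
Let $F(X)=L(X_T)$. We show that every large $z$ is regular. Choose a
trigonometric polynomial (in the SDE case, a vector) $e$ with $L(e)=7$. Choose
$h$ with $F(\Phi(h))\ge z-3\delta$ and $\|h\|\le r(z-3\delta)+1$. Set
\[
\tau=r^{-2-\kappa/2},\qquad
h'=h+\delta\tau^{-1}\mathbf 1_{[T-\tau,T]}\,\sigma^{-1}e,\qquad
\zeta=\Phi(h')-\Phi(h).
\]
Then $\|h'-h\|\le Cr^{1-3\kappa/4}$, and both trajectories have norm $O(r)$ in
$\cX$. In the Navier--Stokes case, for $t\ge T-\tau$,
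\[
\zeta(t)=\int_{T-\tau}^t\exp\big((t-s)\nu\Delta\big)\Big[\delta\tau^{-1}e
-\nabla\cdot\big(u_{\Phi(h')}\zeta+u_\zeta\Phi(h)\big)\Big]\dd s .
\]
Expansion in Fourier series gives
$\|\exp(t\nu\Delta)\nabla\cdot f\|_E\le Ct^{-1/2}\|f\|_2$. The divergence term
thus contributes at most $Cr\sqrt\tau\,\|\zeta\|_\cX$ in $E$. Since
$r\sqrt\tau\to0$, we get $\|\zeta\|_\cX=O(\delta)$ and then
$\zeta(T)=\delta(e+o(1))$. In the SDE case the same conclusion holds because
$r^\gamma\tau\to0$. Hence $F(\Phi(h'))\ge z+3\delta$ for large $z$, and
\[
r(z+3\delta)-r(z-3\delta)\le1+Cr^{1-3\kappa/4}\le r^{1-\kappa/2}.
\]
This is~\eqref{eq:regular}.\qed

\section{Derivations and proofs for the sample size}\label{app:kl}

We prove Theorem~\ref{thm:ibis}. Let $z$ be regular, with $R_1$
in~\eqref{eq:regular} large enough for the inequalities below. Put $R=4r$,
$\delta=r^{-\kappa}$, and $D=r^{1-\kappa/5}$. Let $v$, $B$, and $w$ be as in
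the proof of Theorem~\ref{thm:events}(i), for $A=\{F\ge z\}$ and $Q=\pi_z$.

\smallskip\noindent\emph{Part (i).}
On the event~\eqref{eq:good}, we have $F(\Phi(v+w))\ge z-\delta$.
By~\eqref{eq:sandwich}, we also have
$\|v+w\|\le\rho(z)+2R^{1-\kappa}\le r+3r^{1-\kappa/2}$. So $v+w\in\cN_z$, which
proves (i).

\smallskip\noindent\emph{Part (ii).}
Suppose that $h_1,\dots,h_N\in\cN_z$ are separated, with
$N=\lceil\exp(8r^{2-\kappa/2})\rceil$. The sets of noise paths
\[
\Gamma_i=\{F(X)\ge z-2\delta\}\cap\{\ell_i>\ell_j\text{ for all }j\ne i\}
\]
are disjoint. Let $\widetilde B$ be a cylindrical Wiener process, and let
$w_i'$ be given by~\eqref{eq:cancel} for the control $h_i$. Consider the path
$\widetilde B+\int_0^\cdot(h_i+w_i')\,\dd t$. It satisfies
$F(X)\ge z-2\delta$ with probability at least $1-R^{-\kappa}$. Since
$\|w_i'\|\le D/4$, on this path
\[
\ell_i-\ell_j=\langle h_i-h_j,\widetilde B\rangle+\tfrac12\|h_i-h_j\|^2
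+\langle h_i-h_j,w_i'\rangle
\ge\langle h_i-h_j,\widetilde B\rangle+\tfrac14\|h_i-h_j\|^2 .
\]
The right side is nonpositive with probability at most $e^{-D^2/32}$. As
$D^2=r^{2-2\kappa/5}$, the product $Ne^{-D^2/32}$ is small for large $r$. The
path therefore lies in $\Gamma_i$ with probability at least $3/4$.
Lemma~\ref{lem:girsanov} and~\eqref{eq:sandwich} now give
\[
N\exp\big(-\tfrac12(r+4r^{1-\kappa/2})^2\big)\le\sum_i\pi(\Gamma_i)
\le P(z-2\delta)\le\exp\big(-\tfrac12(r-2r^{1-\kappa/2})^2\big).
\]
Thus $\log N\le6r^{2-\kappa/2}+6r^{2-\kappa}<8r^{2-\kappa/2}$, a contradiction.

\smallskip\noindent\emph{Part (iii).}
Let $h_1,\dots,h_N$ be a maximal separated subset of $\cN_z$, and let
$Y=\dd\pi_z/\dd\mu$. For each $i$, we have $\pi_z$-almost surely
\begin{equation}\label{eq:logweight}
\begin{split}
\log Y&\le\tfrac12\rho(z)^2+\log N-\ell_i\\
&=\log N+\tfrac12\big(\rho(z)^2-\|v\|^2\big)+\tfrac12\|v-h_i\|^2
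-\langle h_i,B\rangle .
\end{split}
\end{equation}
On the event~\eqref{eq:good}, the second term in the last line is
$O(r^{2-\kappa})$. On the same event $v+w\in\cN_z$, so by maximality
$\|v-h_i\|\le2D$ for some $i$. Under $\pi_z$, each $\langle h_i,B\rangle$ is a
centered Gaussian variable with variance at most $4r^2$. By a union bound and
(ii), with probability at least $1-1/r$,
\[
\max_i\big(-\langle h_i,B\rangle\big)\le2r\sqrt{2\log(Nr)}\le Cr^{2-\kappa/4}.
\]
Consequently, for $a=\exp(Cr^{2-\kappa/4})$ with $C$ large enough,
\begin{equation}\label{eq:tailweight}
\pi_z(Y>a)\le3r^{-\kappa}.
\end{equation}

The variable
$\ell_1=\langle h_1,B\rangle+\langle h_1,v\rangle-\frac12\|h_1\|^2$ has norm
$O(r^2)$ in $L^2(\pi_z)$, by Lemma~\ref{lem:foellmer}. By the first line
of~\eqref{eq:logweight}, so does $(\log Y)_+$. The Cauchy--Schwarz inequality
and~\eqref{eq:tailweight} give
\[
\KL(\pi_z\|\mu)\le\log a+Cr^{2-\kappa/2}\le C\,I(z)^{1-\kappa/8}.
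\]

Finally, $\widehat P_M/P(z)$ is the average of $M$ independent copies of $Y$
under $\mu$. As in~\cite{CD}, we split $Y$ at the level $a$. The part
$Y\mathbf 1_{\{Y\le a\}}$ has variance at most $a$, and the remainder has mean
$\pi_z(Y>a)$. Hence
\[
\E\Big|\frac{\widehat P_M}{P(z)}-1\Big|\le\sqrt{a/M}+2\pi_z(Y>a).
\]
For $M\ge\exp(I(z)^{1-\kappa/9})$, the right side is at most
$Cr^{-\kappa}$.\qed

\section{Derivations and proofs for the examples}\label{app:examples}

\begin{lemma}[Staying near an unstable state]\label{lem:unstable}
Let $\dd x=a_tx\,\dd t+\dd B$, where $B$ is a scalar Brownian motion and $a$ is
continuous and adapted. For $\theta,m>0$ and $0\le t_0<t_1\le1$,
\[
\PP\Big(a\ge2\theta\text{ on }[t_0,1],\ \min_{[t_1,1]}|x|\le m\Big)
\le(1+\theta m^2)^{1/4}e^{-\theta(t_1-t_0)/4}.
\]
\end{lemma}

\begin{proof}
Let $g(x)=(1+s)^{-1/4}$ with $s=\theta x^2$. If $a\ge2\theta$, then
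\[
\frac{axg'+\frac12g''}{g}
=-\frac{as}{2(1+s)}-\frac\theta{4(1+s)}+\frac{5\theta s}{8(1+s)^2}
\le-\frac\theta4 .
\]
Hence $e^{\theta(t-t_0)/4}g(x_t)$, started at $t_0$ and stopped when
$a<2\theta$, is a nonnegative supermartingale with initial value at most one.
Apply the maximal inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}(i)]
We have $y=y^\circ+q$, where
\[
y^\circ_t=\tfrac12\int_0^te^{-4(t-s)}\,\dd W^2_s,\qquad
q_t=\int_0^te^{-4(t-s)}x_s^2\,\dd s\ge0 .
\]
The same decomposition holds for controls, and $q\equiv0$ if the first
component of the control vanishes. By the Cauchy--Schwarz inequality, the
unique instanton is $h_z(t)=(0,-c_0ze^{4t})$ for a constant $c_0>0$. Thus
$I(z)$ is a multiple of $z^2$. The event $A=\{y_1\le-z\}$ lies in the
half-space $\{\langle h_z,W\rangle\ge\|h_z\|^2\}$. For the shifted law $\mu$,
this gives $P(z)\le e^{-I(z)}\mu(A)$.

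Under $\mu$, the process $W^1$ is still a Brownian motion, and
$y_t^\circ=-z\sinh(4t)/\sinh4+g_t$ with a centered Ornstein--Uhlenbeck process
$g$. With probability at least $1-Ce^{-cz}$, we have $\sup|g|\le\sqrt z$. If
$A$ occurs as well, then $q_1\le\sqrt z$, and so
$\sup q\le\int_0^1x^2\,\dd t\le e^4\sqrt z$. For large $z$, this forces
$-1-y\ge cz$ on $[\frac12,1]$ and $\min_{[3/4,1]}|x|\le z$.
Lemma~\ref{lem:unstable} gives $\mu(A)\le e^{-cz}$ with a smaller $c$, which
proves both estimates.

Every $h\in\cN_z$ satisfies
$\langle h,h_z\rangle\ge r^2-Cr^{1-\kappa}$. Hence
$\|h-h_z\|^2\le Cr^{2-\kappa/2}<r^{2-2\kappa/5}$ for large $z$, and $\{h_z\}$
is a maximal separated subset of $\cN_z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}(ii) and (iii)]
In both systems, a controlled trajectory satisfies $\dot y\le-y+h^2$ while
$y\ge0$, where $h^2$ is the second component of the control. Equality holds if
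the first component vanishes. So $I(z)$ is the action of the linear problem,
which is $z^2/(1-e^{-2})$.

The drift of $y$ is nonpositive while $y\ge0$. By considering the last time at
which $y=z/2$ and using the reflection principle, we get, for $0<\tau\le1$,
\begin{equation}\label{eq:fast}
\PP\Big(y_1\ge z,\ \min_{[1-\tau,1]}y\le z/2\Big)\le2e^{-z^2/(8\tau)}.
\end{equation}
Since $\langle b(X),X\rangle\le0$, It\^o's formula bounds $(1+|X|^2)^{1/2}$ by
a constant plus a martingale with quadratic variation at most one. Thus
$\PP(\sup|X|>z^2)\le e^{-cz^4}$ for large $z$. It remains to bound the
probability of
\[
\Omega_\tau=\big\{y\ge z/2\text{ on }[1-\tau,1],\ \sup|X|\le z^2\big\}.
\]

In (ii), take $\tau=\lambda^{-1/2}$. On $\Omega_\tau$, the growth rate
$\lambda y^2-1$ of $x$ is at least $\lambda z^2/5$ on $[1-\tau,1]$ for large
$z$. Lemma~\ref{lem:unstable} with $t_1=1$ gives
$\PP(\Omega_\tau)\le Cz^{3/2}e^{-\sqrt\lambda z^2/40}$.
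With~\eqref{eq:fast}, this yields
$-\log P(z)\ge(\sqrt\lambda/40-o(1))z^2$. Since $I(z)\le\frac54z^2$, part (ii)
follows.

In (iii), take $\tau=z^{-1/2}$ and $J=[1-\tau,1-\tau/2]$. For large $z$, on
$\Omega_\tau$,
\[
z^2\ge q_1=\int_0^1\exp\Big(\int_s^1(y_t-1)\,\dd t\Big)x_s^2\,\dd s
\ge e^{\sqrt z/5}\int_Jx_s^2\,\dd s .
\]
On $J$, the path $W^1_t$ differs by a constant from
$x_t+\int_{1-\tau}^t(1+q_s)x_s\,\dd s$. For large $z$ it is therefore within
$e^{-\sqrt z/11}$ of a constant in $L^2(J)$. The coefficients of $W^1$ with
respect to the nonconstant elements of the orthonormal cosine basis of $L^2(J)$
are independent centered Gaussian variables, with standard deviations
$\tau/(2\pi j)$ for $j\ge1$. For $j\le\lceil z^3\rceil$ and large $z$, each has
modulus at most $e^{-\sqrt z/11}$ with probability at most $1/e$. Hence
$\PP(\Omega_\tau)\le e^{-z^3}$. With~\eqref{eq:fast}, we conclude that
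\[
P(z)\le2e^{-z^{5/2}/8}+e^{-cz^4}+e^{-z^3}\le e^{-z^{5/2}/9}.\qedhere
\]
\end{proof}

\end{document}
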